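# Undecidability of Penalty Boundedness for Augmented Lagrangian Methods without the Strict Robinson Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kanzow and Steck proved that, under the second-order sufficient condition and the strict Robinson condition, the augmented Lagrangian method converges locally with bounded penalty parameters, whatever the initial multiplier. We show that boundedness becomes undecidable when the strict Robinson condition is relaxed to the Robinson constraint qualification. This holds for the exact method started at the zero multiplier, with any choice of local minimizers in the subproblems. The problems are nonconvex, have rational quadratic data, and share one fixed constraint, whose cone can be an orthant, a second-order cone, or a semidefinite cone of suitable dimension. Neither the bounded nor the unbounded instances can be enumerated, and the final penalty parameter has no computable bound. The proof identifies the multiplier update with the relaxation method for linear inequalities and shows that this method simulates counter machines.

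**Keywords.** Augmented Lagrangian method, penalty parameter, strict Robinson condition, $C^2$-cone reducible sets, relaxation method, undecidability.

## 1 Introduction

We study the augmented Lagrangian method (ALM) for problems of the form

$$\min\ f(x)\quad\text{s.t.}\quad G(x)\in K. \tag{P}$$

Here $f:X\to\mathbb R$ and $G:X\to H$ are $C^2$ mappings on Euclidean spaces, and $K\subseteq H$ is closed and convex. The method raises its penalty parameter $\rho_k$ whenever a measure of infeasibility fails to drop by a factor $\tau\in(0,1)$. Large penalties make the subproblems ill-conditioned. Conditions that keep $\{\rho_k\}$ bounded are therefore a standard part of the theory [4], and such bounds also enter complexity estimates [5].

Kanzow and Steck [14, Thm. 4.2] gave such a condition for $C^2$-cone reducible sets $K$. Suppose that a KKT point $(\bar x,\bar\lambda)$ satisfies the second-order sufficient condition (SOSC) and the strict Robinson condition (SRC). Suppose also that, eventually, the subproblems are solved near $\bar x$, the penalty exceeds a threshold, and the multiplier safeguard is inactive. Then $\{\rho_k\}$ is bounded, the iterates converge, and

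$$\|x^{k+1}-\bar x\|+\|\lambda^{k+1}-\bar\lambda\|\le\frac c{\rho_k}\big(\|x^k-\bar x\|+\|\lambda^k-\bar\lambda\|\big) \tag{1}$$

for large $k$. The initial multiplier is arbitrary.

SRC forces the multiplier to be unique, and several results avoid it. For nonlinear programs, Fernández and Solodov [10] need only SOSC at a given multiplier. Wang and Ding [21] and Hang and Sarabi [12] treat nonpolyhedral problems under additional calmness assumptions. These three papers start the method near the given multiplier. For boundedness of the multiplier sequence in nonlinear programming, even the weakest constraint qualification is known [2]. On the negative side, the Robinson constraint qualification (RCQ) and quadratic growth do not yield a locally convex augmented Lagrangian [3], critical multipliers can attract the iterates [13], and there are explicit runs with $\rho_k\to\infty$ [9]. This leaves the question of which condition, in place of SRC, characterizes boundedness of $\{\rho_k\}$.

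We show that, for the method started at $\lambda^0=0$, no decidable condition does. We construct a computable sequence of problems with rational quadratic data and a common constraint. Each has a unique global solution, where RCQ holds and SOSC holds with a strictly complementary multiplier. If the $i$-th Turing machine halts, the exact ALM solves the $i$-th problem in finitely many iterations. Otherwise $\rho_k\to\infty$ and (1) fails. This is true for all parameters of the algorithm and all choices of local minimizers. For each fixed $\tau$, a second sequence shows that boundedness is $\Sigma^0_2$-hard. Thus even an enumerable list of checkable sufficient conditions must miss some bounded instances.

The proof has two parts. First, we realize the relaxation method of Agmon [1] and Motzkin and Schoenberg [17], for any finite homogeneous system of linear inequalities, as the multiplier iteration of an ALM. The problems used have the same general shape as Anitescu's example [3]. Second, we show that the relaxation method simulates two-counter machines. Encoding machines in piecewise affine maps is a known technique [6, 15], and the simplex method is known to solve hard problems along its path [8]. The difficulty in our setting is that every step must be an orthogonal projection, and the greedy rule must itself select the intended projection. We know of no published undecidability result for the relaxation method or for the penalty parameters of the ALM.

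Section 2 collects the definitions. Section 3 states the algorithm and shows that greedy projections describe the large-penalty limit of the multiplier update under SOSC. Section 4 contains the construction, and Section 5 applies it to nonlinear, semidefinite, and second-order cone programming. Section 6 discusses the scope of the results.

**Notation:** $P_S$ is the projection onto a closed convex set $S$, and $\mathcal T_S$, $\mathcal N_S$ are its tangent and normal cones. The polar of a cone $C$ is $C^\circ$. A cone is *proper* if it is closed, convex, pointed, and has interior points. A mapping is *quadratic* if its components are polynomials of degree at most two. We let $\mathbb N=\{0,1,\dots\}$.

## 2 Preliminaries

### 2.1 Constraint Qualifications and Second-Order Conditions

Let $\mathcal L(x,\lambda):=f(x)+\langle\lambda,G(x)\rangle$, let $\bar x$ be feasible, and put $\bar y:=G(\bar x)$. Primes on $\mathcal L$ denote derivatives in $x$. The multiplier set and the critical cone are

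$$\mathcal M:=\{\lambda\in\mathcal N_K(\bar y):\mathcal L'(\bar x,\lambda)=0\},\qquad \mathcal C:=\{d: G'(\bar x)d\in\mathcal T_K(\bar y),\ f'(\bar x)d\le0\}.$$

If $\bar\lambda\in\mathcal M$, then $(\bar x,\bar\lambda)$ is a *KKT point*. RCQ means that $G'(\bar x)X+\mathcal T_K(\bar y)=H$. SRC is the same equation with $\mathcal T_K(\bar y)\cap\bar\lambda^\perp$ in place of $\mathcal T_K(\bar y)$. It implies RCQ and $\mathcal M=\{\bar\lambda\}$.

The set $K$ is *$C^2$-cone reducible at $\bar y$* if it coincides near $\bar y$ with $\Xi^{-1}(C)$, where $C$ is a pointed closed convex cone, $\Xi$ is $C^2$, $\Xi(\bar y)=0$, and $A:=\Xi'(\bar y)$ is onto. In that case every $\lambda\in\mathcal N_K(\bar y)$ equals $A^*\mu$ for a unique $\mu\in C^\circ$, and we put

$$Q_\lambda(d):=\mathcal L''(\bar x,\lambda)(d,d)+\big\langle\mu,\Xi''(\bar y)(G'(\bar x)d,G'(\bar x)d)\big\rangle .$$

This expression is affine in $\lambda$.

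**Definition 2.1.** *SOSC* holds at $\bar x$ if $\mathcal M\neq\emptyset$, the set $K$ is $C^2$-cone reducible at $\bar y$, and every $d\in\mathcal C\setminus\{0\}$ admits a $\lambda\in\mathcal M$ with $Q_\lambda(d)>0$.

By the formula for the sigma term in [7, Sec. 3.4.4], this is the condition of [14, Def. 2.6].

### 2.2 Relaxation Sequences

Let $\theta_1,\dots,\theta_N\in\mathbb R^D$ be unit vectors, and consider the inequalities $\langle\theta_j,v\rangle\ge0$. We call $a_j(v):=-\langle\theta_j,v\rangle$ the *violation* of the $j$-th inequality.

**Definition 2.2.** Let $\omega\ge1$. An *$\omega$-step* leaves a solution $v$ of the system unchanged. It takes any other $v$ to

$$v^+=v+a_j(v)\theta_j,\qquad\text{where $j$ is any index with}\quad \omega\,a_j(v)\ge\max_i a_i(v).$$

An *$\omega$-sequence* is a sequence generated by $\omega$-steps.

For $\omega=1$ this is the classical projection onto a most violated half-space. All $\omega$-steps satisfy $\|v^+\|\le\|v\|$, and they commute with multiplication by positive numbers.

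### 2.3 Counter Machines

A *machine* has finitely many states and two counters $n=(n_1,n_2)\in\mathbb N^2$. The *pattern* of $n$ is the vector $\pi\in\{0,1\}^2$ with $\pi_i=1$ exactly when $n_i=0$. Some states, but not the initial one, may be *marked*. An unmarked state has four instructions, one per pattern. A marked state has a single instruction, used for all patterns.

An instruction either halts, or names the next state and changes at most one counter by $\pm1$. A zero counter is never decreased. Steps are numbered $j=0,1,\dots$. For initial counters $n$, let $\nu(n)\in\mathbb N\cup\{\infty\}$ be the number of steps executed in marked states.

We may assume that no instruction leads from a state to itself, and that any two states are joined by at most one instruction, counting both directions. To arrange this, store in the state the last instruction used and the step number modulo three.

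We use Minsky's theorem [16, Sec. 14.1]: for every register machine there is a two-counter machine which, started with counters $(2^i,0)$, reproduces its run on input $i$, each instruction being replaced by a terminating subroutine.

## 3 The Augmented Lagrangian Method

For $\rho>0$ and $w\in H$, define

$$\mathcal L_\rho(x,w):=f(x)+\frac\rho2\operatorname{dist}^2\Big(G(x)+\frac w\rho,K\Big),\qquad \Lambda_\rho(x,w):=w+\rho\Big[G(x)-P_K\Big(G(x)+\frac w\rho\Big)\Big].$$

The following is [14, Alg. 3.1] without its termination test.

**Algorithm 3.1.** Fix $\lambda^0\in H$, a bounded set $B\subseteq H$, $\rho_0>0$, $\gamma>1$, and $\tau\in(0,1)$. For $k=0,1,\dots$:

(S.1) Select $w^k\in B$ and a local minimizer $x^{k+1}$ of $\mathcal L_{\rho_k}(\cdot,w^k)$.

(S.2) Put $\lambda^{k+1}:=\Lambda_{\rho_k}(x^{k+1},w^k)$ and $V_{k+1}:=\|\lambda^{k+1}-w^k\|/\rho_k$.

(S.3) Put $\rho_{k+1}:=\rho_k$ if $k=0$ or $V_{k+1}\le\tau V_k$, and $\rho_{k+1}:=\gamma\rho_k$ otherwise.

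A *standard run* has $\lambda^0=0$ and $w^k=\lambda^k$ for all $k$. The parameters $\rho_0,\gamma,\tau$ and the choice of local minimizers are arbitrary. In our examples $\|\lambda^k\|\le2$, so $B$ can be any bounded set containing the closed ball of radius two about the origin.

The next result explains why relaxation methods appear. It refines [14, Lem. 4.1], and its proof adapts the second-order expansions of [7, Sec. 4.8]. Sections 4 and 5 do not depend on it. Under SOSC, the sets

$$\mathcal M_d:=\{\lambda\in\mathcal M:Q_\lambda(d)\ge0\},\qquad d\in\mathcal C,$$

are nonempty, closed, and convex.

**Theorem 3.2.** *Let SOSC hold at $\bar x$, and fix a closed ball around $\bar x$ on which $\bar x$ is the unique minimizer of (P). Let $\rho_k\to\infty$ and $w^k\to w$. Let $x^{k+1}$ minimize $\mathcal L_{\rho_k}(\cdot,w^k)$ over the ball, and put $\lambda^{k+1}:=\Lambda_{\rho_k}(x^{k+1},w^k)$. Then $(\sqrt{\rho_k}(x^{k+1}-\bar x),\lambda^{k+1})$ is bounded, and each accumulation point $(d,\lambda)$ satisfies*

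$$d\in\mathcal C,\qquad\lambda=P_{\mathcal M_d}(w),\qquad\operatorname{dist}(w,\mathcal M_d)=\max_{p\in\mathcal C}\operatorname{dist}(w,\mathcal M_p).$$

*Proof.* Derivatives of $f$ and $G$ are taken at $\bar x$. Put $h^k:=x^{k+1}-\bar x$ and $u^k:=(\lambda^{k+1}-w^k)/\rho_k$. The pair $(x^{k+1},u^k)$ minimizes

$$f(x)-f(\bar x)+\langle w^k,u\rangle+\tfrac{\rho_k}2\|u\|^2$$

over all $x$ in the ball and all $u$ with $G(x)-u\in K$. The minimal value $\ell_k$ is nonpositive. Hence $u^k\to0$, and the choice of the ball gives $h^k\to0$.

Fix $\hat\lambda=A^*\mu\in\mathcal M$. Expanding $\mathcal L(x^{k+1},\hat\lambda)$ and the inequality $\langle\mu,\Xi(G(x^{k+1})-u^k)\rangle\le0$ to second order gives

$$f(x^{k+1})-f(\bar x)\ge\tfrac12Q_{\hat\lambda}(h^k)-\langle\hat\lambda,u^k\rangle+o(\|h^k\|^2+\|u^k\|). \tag{2}$$

Suppose that $\|u^k\|/\|h^k\|^2\to0$ along a subsequence. By $\ell_k\le0$ and (2), a corresponding accumulation point $p$ of $h^k/\|h^k\|$ lies in $\mathcal C$ and satisfies $Q_{\hat\lambda}(p)\le0$ for all $\hat\lambda\in\mathcal M$. This contradicts SOSC. Therefore $\|h^k\|^2=O(\|u^k\|)$, and then $\ell_k\le0$ and (2) yield $\rho_k\|u^k\|=O(1)$. This proves boundedness.

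Pass to a subsequence converging to $(d,\lambda)$. Since $u^k=O(1/\rho_k)$ and $\ell_k\le0$, we have $d\in\mathcal C$. Taking $\hat\lambda:=P_{\mathcal M_d}(w)$ in (2), we obtain

$$\liminf\rho_k\ell_k\ge\tfrac12\|\lambda-\hat\lambda\|^2-\tfrac12\operatorname{dist}^2(w,\mathcal M_d). \tag{3}$$

For an upper estimate, fix $p\in\mathcal C$ and $z\in X$. Put $T:=A^{-1}\mathcal T_C(AG'p)$, so that $T^\circ=\mathcal N_K(\bar y)\cap(G'p)^\perp\supseteq\mathcal M$. Choose $a\in H$ with

$$2Aa=AG''(p,p)+\Xi''(\bar y)(G'p,G'p).$$

Let $v\in G'z+a-T$, $t:=\rho_k^{-1/2}$, and $x:=\bar x+tp+t^2z$. Then

$$\Xi(G(x)-t^2v)=tAG'p+t^2A(G'z+a-v)+o(t^2)$$

has distance $o(t^2)$ from the cone $C$. As $A$ is onto, some $u=t^2v+o(t^2)$ satisfies $G(x)-u\in K$. Consequently,

$$\limsup\rho_k\ell_k\le f'z+\tfrac12f''(p,p)+\langle w,v\rangle+\tfrac12\|v\|^2 .$$

We minimize over $v$ by Moreau's decomposition and replace $p$ by $\sqrt\eta\,p$. This gives

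$$\limsup\rho_k\ell_k\le\max_{\zeta\in T^\circ}\Big\{\mathcal L'(\bar x,\zeta)z+\tfrac\eta2Q_\zeta(p)-\tfrac12\|\zeta-w\|^2\Big\}$$

for all $z$ and all $\eta>0$, and by continuity for $\eta=0$. The expression in braces is affine in $(z,\eta)$ and strongly concave in $\zeta$. The infimum over $(z,\eta)$ thus commutes with the maximum [18, Thm. 37.3], and its value is $-\frac12\operatorname{dist}^2(w,\mathcal M_p)$. Comparing with (3), first for $p=d$ and then for arbitrary $p$, completes the proof. □

Under SRC every $\mathcal M_d$ equals $\{\bar\lambda\}$, so one update with a large penalty takes any $w$ close to $\bar\lambda$. Without SRC, the limiting update is a projection onto the remotest member of a family of convex sets.

## 4 Analysis of the Penalty Parameters

### 4.1 Relaxation Sequences as Multiplier Sequences

Let $\theta_1,\dots,\theta_N\in\mathbb R^D$ be unit vectors, let $\kappa>0$, and put $\omega:=1+\kappa^2/2$. With $m:=D+(D+1)N(N-1)/2$, define $q:\mathbb R^N\to\mathbb R^m$ by

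$$q(\xi):=\Big(\sum_j\xi_j^2\theta_j,\ \big(\xi_i\xi_j(\theta_i-\theta_j)\big)_{i<j},\ (\kappa\xi_i\xi_j)_{i<j}\Big).$$

Since $\|\theta_i-\theta_j\|^2=2-2\langle\theta_i,\theta_j\rangle$, we have

$$\|q(\xi)\|^2=\|\xi\|^4+\kappa^2\sum_{i<j}\xi_i^2\xi_j^2. \tag{4}$$

Let $K\subseteq H$ be a proper cone with $\dim H>m$. Choose a unit vector $e\in\operatorname{int}K$ with $-e\in\operatorname{int}K^\circ$. Such a vector exists: otherwise some $p\ne0$ would satisfy $\langle p,\cdot\rangle\ge0$ on $K$ and $\langle p,\cdot\rangle\le0$ on $-K^\circ$, which gives $p\in-K^\circ$ and $\|p\|^2\le0$.

Fix $\delta\in(0,\frac12)$ such that the closed ball of radius $2\delta$ around $-e$ lies in $\operatorname{int}K^\circ$. We identify $\mathbb R^m$ isometrically with a subspace of $e^\perp$, and $\mathbb R^D$ with the first block of $\mathbb R^m$. Given $v^0\in\mathbb R^D$ with $\|v^0\|\le\delta$, consider (P) with $x=(\xi,z)\in\mathbb R^N\times\mathbb R$ and

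$$G(x):=ze+q(\xi),\qquad\bar\lambda:=-e-v^0,\qquad f(x):=-\langle\bar\lambda,G(x)\rangle. \tag{5}$$

The closed ball of radius $\delta$ around $\bar\lambda$ lies in $\operatorname{int}K^\circ$. Note that $G$ does not depend on $v^0$.

**Lemma 4.1.** *Problem (5) has the following properties.*

*(a) The unique global solution is $\bar x=0$. RCQ holds there, and $(0,\bar\lambda)$ is a KKT point. Every function $\mathcal L_\rho(\cdot,w)$ attains its minimum.*

*(b) If some $\hat v\in\mathbb R^D$ satisfies $\langle\theta_j,\hat v\rangle>0$ for all $j$, then SOSC holds with one multiplier $\hat\lambda\in\operatorname{int}K^\circ$ for all critical directions.*

*(c) Let $\rho>0$ and $w=\bar\lambda+v+te$, where $v\in\mathbb R^D$, $\|v\|\le\delta$, and $t\in\mathbb R$. For every local minimizer $x=(\xi,z)$ of $\mathcal L_\rho(\cdot,w)$ there is an $\omega$-step from $v$ to some $v^+$ such that*

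$$\Lambda_\rho(x,w)=\bar\lambda+v^+,\qquad z=-t/\rho,\qquad\rho\|\xi\|^2=\|v^+-v\|.$$

*Proof.* Since $K$ is a cone, we have

$$\Lambda_\rho(x,w)=P_{K^\circ}(w+\rho G(x)),\qquad \mathcal L_\rho(x,w)=f(x)+\frac{\|\Lambda_\rho(x,w)\|^2}{2\rho}.$$

(a) By (4), $\|G(x)\|^2\ge z^2+\|\xi\|^4$. For $x\ne0$, put $\mu:=\bar\lambda+\delta G(x)/\|G(x)\|\in K^\circ$. Then $f(x)+\langle\mu,G(x)\rangle=\delta\|G(x)\|$. Hence $f(x)>0$ at every feasible $x\ne0$.

The inequality $\frac12\|P_{K^\circ}(y)\|^2\ge\langle\mu,y\rangle-\frac12\|\mu\|^2$ shows that $\mathcal L_\rho(x,w)\ge\delta\|G(x)\|-O(1)$, so $\mathcal L_\rho(\cdot,w)$ is coercive. RCQ holds because the range of $G'(0)$ contains $e\in\operatorname{int}K$. Finally, $\mathcal L(\cdot,\bar\lambda)\equiv0$ and $\bar\lambda\in K^\circ=\mathcal N_K(0)$.

(b) The cone $K$ is reducible at $0$ with $\Xi=\mathrm{id}$, and $\mathcal C=\mathbb R^N\times\{0\}$. For small $s>0$, the vector $\hat\lambda:=\bar\lambda+s\hat v$ lies in $\operatorname{int}K^\circ$, and

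$$\mathcal L(x,\hat\lambda)=s\sum_j\langle\theta_j,\hat v\rangle\xi_j^2 .$$

Thus $\hat\lambda\in\mathcal M$, and $Q_{\hat\lambda}$ is positive definite on $\mathcal C$.

(c) Put $\lambda^+:=\Lambda_\rho(x,w)$ and $v^+:=\lambda^+-\bar\lambda$. Stationarity of $x$ means $G'(x)^*v^+=0$. The range of $G'(x)$ contains $e$ and $q(\xi)$, so $v^+$ is orthogonal to $e$ and $G(x)$. The projection inequality

$$\langle w+\rho G(x)-\lambda^+,\bar\lambda-\lambda^+\rangle\le0$$

therefore reduces to $\|v^+\|^2\le\langle v,v^+\rangle$. Hence $\|v^+\|\le\delta$ and $\lambda^+\in\operatorname{int}K^\circ$. It follows that $\lambda^+=w+\rho G(x)$, that is, $z=-t/\rho$ and $v^+=v+\rho q(\xi)$.

Moreover, $P_{K^\circ}$ is the identity near $w+\rho G(x)$. So $\xi$ is a local minimizer of $\langle v,q(\cdot)\rangle+\frac\rho2\|q(\cdot)\|^2$. By (4), the vector $\eta:=(\xi_j^2)_j$ is a local minimizer over $\mathbb R^N_+$ of

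$$\psi(\eta):=-\sum_ja_j(v)\eta_j+\frac\rho2\Big(\sum_j\eta_j\Big)^2+\frac{\rho\kappa^2}2\sum_{i<j}\eta_i\eta_j .$$

Along the difference of two coordinate vectors, $\psi$ has second derivative $-\rho\kappa^2<0$. Thus at most one $\eta_j$ is positive.

If $\eta=0$, first-order optimality gives $a_j(v)\le0$ for all $j$, and $v^+=v$. If $\eta_j>0$, it gives $\rho\eta_j=a_j(v)$ and $a_i(v)\le\omega\rho\eta_j$ for $i\ne j$. In that case $v^+=v+a_j(v)\theta_j$. Both cases are $\omega$-steps with $\rho\|\xi\|^2=\|v^+-v\|$. □

Since $0=\bar\lambda+v^0+e$, induction shows that every standard run on (5) produces an $\omega$-sequence $\{v^k\}$ starting at $v^0$. With $s_k:=\|v^{k+1}-v^k\|$, we have $V_1\ge s_0/\rho_0$ and

$$\lambda^k=\bar\lambda+v^k,\qquad V_{k+1}=\|x^{k+1}\|^2=\frac{s_k}{\rho_k}\qquad(k\ge1). \tag{6}$$

**Example 4.2.** Let $N=D=2$ and $\langle\theta_1,\theta_2\rangle=-\sigma$ with $\tau<\sigma<1$. Choose a small $v^0$ with $a_1(v^0)>0=a_2(v^0)$. The two projections alternate, and $s_{k+1}=\sigma s_k$. By (6), the penalty cannot be eventually constant, although RCQ and SOSC hold.

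### 4.2 Simulation of Counter Machines

We now design inequalities for which the step lengths $s_k$ follow a computation. Each instruction will be executed by four projections, which remove the four coordinates of a data vector in a suitable orthonormal basis. Put

$$y_\pi:=(3,3,\pi_1,\pi_2)\quad\text{for }\pi\in\{0,1\}^2,\qquad h:=(2,1,0,0).$$

The next lemma provides bases among which the greedy rule selects the one belonging to the current pattern.

**Lemma 4.3.** *Let $\tau_0\in(0,1)$. There are rational orthonormal bases $b_{\pi,1},\dots,b_{\pi,4}$ of $\mathbb R^4$, one for each $\pi$, such that, with $g_{\pi,i}:=\langle b_{\pi,i},y_\pi\rangle$,*

*(a) $\langle b_{\pi,i},h\rangle>0$ and $g_{\pi,i}>0$ for all $i$, and $g_{\pi,i+1}<\tau_0g_{\pi,i}$ for $i\le3$;*

*(b) $\big\langle b_{\pi',l},\sum_{j\ge i}g_{\pi,j}b_{\pi,j}\big\rangle<g_{\pi,i}$ whenever $(\pi',l)\ne(\pi,i)$.*

*Proof.* The four vectors $\hat b_{\pi,1}:=y_\pi/\|y_\pi\|$ are distinct and have positive inner product with $h$. The projection of $h$ onto $y_\pi^\perp$ is nonzero. Hence the orthonormal bases of $y_\pi^\perp$ whose members all have positive inner product with $h$ form a nonempty open set. Choose $\hat b_{\pi,2},\hat b_{\pi,3},\hat b_{\pi,4}$ from this set, successively for each $\pi$, so that all sixteen vectors are distinct. Each choice only has to avoid a nowhere dense set.

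For small $\eta>0$, let $R_\pi$ be a rotation taking the direction of $\sum_i\eta^{i-1}\hat b_{\pi,i}$ to $\hat b_{\pi,1}$, chosen so that $R_\pi\to I$ as $\eta\to0$. Put $b_{\pi,i}:=R_\pi\hat b_{\pi,i}$. Then $g_{\pi,i+1}=\eta g_{\pi,i}>0$. The left side of (b), divided by $g_{\pi,i}$, tends to $\langle\hat b_{\pi',l},\hat b_{\pi,i}\rangle<1$. So (a) and (b) hold for small $\eta$.

All inequalities are strict. Rational orthogonal matrices are dense in the orthogonal group, because this group is generated by reflections. The bases can therefore be made rational. □

For marked states we use the rows $b_{*,1},\dots,b_{*,4}$ of the reflection $I-\frac15uu^T$ with $u:=(1,1,-2,-2)$. Direct computation gives

$$\langle b_{*,i},y_\pi\rangle\ge\tfrac85,\qquad\langle b_{*,i},h\rangle\ge\tfrac25,\qquad b_{*,1}-b_{*,2}=(1,-1,0,0). \tag{7}$$

**Proposition 4.4.** *Let a machine and $\tau_0\in(0,1)$ be given. There are rational unit vectors $\theta_1,\dots,\theta_N\in\mathbb Q^D$, a rational $\kappa>0$, a number $\sigma\in(0,1)$, and a computable map $v:\mathbb N^2\to\mathbb Q^D$ with $\|v(n)\|\le5$ and the following properties. The system $\langle\theta_j,\hat v\rangle>0$, $j=1,\dots,N$, is solvable. For $\omega=1+\kappa^2/2$ and $\alpha>0$, every $\omega$-sequence with $v^0=\alpha v(n)$ satisfies:*

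*(a) $v^k\to0$. If the machine halts on $n$, then $v^k=0$ for large $k$. Otherwise $s_k>0$ and $\|v^k\|\ge\alpha\sigma^k$ for all $k$.*

*(b) If step $j$ is executed in a marked state, then $s_{4j},\dots,s_{4j+3}$ are positive and two of them are equal.*

*(c) $s_k\le\tau_0s_{k-1}$ for all $k\ge1$, except possibly for $k\in\{4j+1,4j+2,4j+3\}$ with $j$ as in (b).*

*Proof.* Choose a rational $\kappa>0$ so small that Lemma 4.3(b) remains true when its left side is multiplied by $\omega$. The construction depends on a small rational $\varepsilon>0$.

*Step 1: The counters.* Put

$$r_2:=\frac{2\varepsilon}{1+\varepsilon^2},\qquad r_1:=\frac{2\varepsilon^2}{1+\varepsilon^4},\qquad\beta:=\frac{r_1}{r_2},\qquad y(n):=(3,3,\beta^{n_1},\beta^{n_2}).$$

If $n$ has pattern $\pi$, then $y(n)=y_\pi+O(\varepsilon)$, uniformly in $n$. Assign a diagonal $4\times4$ matrix $T_\iota$ to each instruction $\iota$:

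- If $\iota$ halts, $T_\iota:=0$.
- If $\iota$ continues without changing a counter, $T_\iota:=r_2I$.
- If $\iota$ increases counter $i$, diagonal entry $i+2$ is $r_1$ and the others are $r_2$.
- If $\iota$ decreases counter $i$, diagonal entry $i+2$ is $r_2$ and the others are $r_1$.

If $\iota$ takes the counters from $n$ to $n'$, then $T_\iota y(n)$ equals $r_1y(n')$ or $r_2y(n')$. By the form of $r_1$ and $r_2$, the diagonal matrix $S_\iota:=(I-T_\iota^2)^{1/2}$ is rational.

*Step 2: The inequalities.* Define a symmetric matrix $\Gamma$ with $4\times4$ blocks indexed by pairs of states. Its diagonal blocks are $I$. If $\iota$ leads from $p$ to $p'$, then $\Gamma_{pp'}=\Gamma_{p'p}=T_\iota$. All other blocks vanish. The normalization in Section 2.3 makes this definition consistent.

Since $\Gamma=I+O(\varepsilon)$, it is positive definite for small $\varepsilon$. Diagonalize $\Gamma$ by a rational congruence, and write each diagonal entry as a sum of four rational squares. This produces matrices $U_p\in\mathbb Q^{D\times4}$ with $U_p^TU_{p'}=\Gamma_{pp'}$ for all states $p,p'$.

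Let $\iota$ be an instruction of the state $p$, with next state $p'$. Put $b_{\iota,i}:=b_{\pi,i}$ if $p$ is unmarked and $\iota$ belongs to the pattern $\pi$, and $b_{\iota,i}:=b_{*,i}$ if $p$ is marked. Define

$$W_\iota:=U_p-U_{p'}T_\iota,\qquad\theta_{\iota,i}:=-W_\iota S_\iota^{-1}b_{\iota,i}\qquad(i=1,\dots,4).$$

For a halting instruction, $U_{p'}T_\iota$ is read as zero. We have $W_\iota^TW_\iota=W_\iota^TU_p=S_\iota^2$. Hence, for each $\iota$, the four rational vectors $\theta_{\iota,i}$ are orthonormal. Our system consists of all the $\theta_{\iota,i}$, and $v(n):=U_{p_0}y(n)$, where $p_0$ is the initial state. Clearly $\|v(n)\|\le\sqrt{20}$.

The vector $\hat v:=-\sum_pU_ph$ satisfies $\langle\theta_{\iota,i},\hat v\rangle=\langle b_{\iota,i},h\rangle+O(\varepsilon)$. This is positive for small $\varepsilon$.

*Step 3: One instruction.* Suppose that the machine is in state $p$ with counters $n$ of pattern $\pi$, and executes $\iota$. For $J\subseteq\{1,\dots,4\}$, put

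$$t_i:=\langle b_{\iota,i},S_\iota y(n)\rangle,\qquad v_J:=U_py(n)+\sum_{i\in J}t_i\theta_{\iota,i}.$$

The identities of Step 2 give

$$a_{\iota,i}(v_J)=t_i\quad(i\notin J),\qquad v_{\{1,2,3,4\}}=U_py(n)-W_\iota y(n)=U_{p'}T_\iota y(n). \tag{8}$$

Here $t_i=\langle b_{\iota,i},y_\pi\rangle+O(\varepsilon)$. For small $\varepsilon$, all $t_i$ therefore exceed a constant $t_*>0$ that is independent of $\varepsilon$, $p$, and $n$. A step along $\theta_{\iota,i}$ with $i\notin J$ has length $t_i$ and takes $v_J$ to $v_{J\cup\{i\}}$.

It remains to exclude all other steps. The violations depend on the matrices $U_p$ only through $\Gamma=I+O(\varepsilon)$. Thus, for every instruction $\iota'$ and uniformly in $n$,

$$a_{\iota',l}(v_J)=\begin{cases}\Big\langle b_{\iota',l},\sum_{i\notin J}\langle b_{\iota,i},y_\pi\rangle b_{\iota,i}\Big\rangle+O(\varepsilon)&\text{if $\iota'$ is an instruction of $p$},\\[4pt] O(\varepsilon)&\text{otherwise.}\end{cases} \tag{9}$$

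There are finitely many leading terms in (9), so a single small $\varepsilon$ serves for all the comparisons below.

Let $p$ be unmarked and $J=\{1,\dots,i-1\}$. By (9) and the choice of $\kappa$, we have $\omega\,a_{\iota',l}(v_J)<a_{\iota,i}(v_J)$ for all $(\iota',l)\ne(\iota,i)$. So the only $\omega$-step from $v_J$ is the one along $\theta_{\iota,i}$. Starting from $v_\emptyset$, the step lengths are $t_1,\dots,t_4$ in this order. Lemma 4.3(a) gives $t_{i+1}\le\tau_0t_i$.

Let $p$ be marked and $J\ne\{1,2,3,4\}$. Then $\iota$ is the only instruction of $p$. The violations $a_{\iota,i}(v_J)$ with $i\notin J$ exceed $t_*$, and all others are $O(\varepsilon)$ by (9). So every $\omega$-step adds a new index to $J$. Starting from $v_\emptyset$, the step lengths are $t_1,\dots,t_4$ in some order. The first two entries of $S_\iota y(n)$ agree, so (7) gives $t_1=t_2$.

*Step 4: The whole run.* Let $(p_j,n^j)$ be the configuration before step $j$. By Step 3, (8), and induction,

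$$v^{4j}=\alpha_jU_{p_j}y(n^j),\qquad\alpha_0=\alpha,\qquad\alpha_{j+1}/\alpha_j\in\{r_1,r_2\},$$

as long as the machine runs. A halting instruction leads to $0$, where the sequence stays. Since $3\alpha_j\le\|v^{4j}\|\le5\alpha_j$ and $\|v^k\|$ is nonincreasing, (a) follows with $\sigma:=r_1$.

Step 3 proves (b). It also proves (c) for all $k$ not divisible by four. For the remaining indices, note that

$$s_{4j+4}\le\|v^{4j+4}\|\le5r_2\alpha_j\qquad\text{and}\qquad s_{4j+3}\ge t_*\alpha_j$$

whenever step $j$ is executed. Taking $\varepsilon$ so small that $5r_2\le\tau_0t_*$ completes the proof. □

### 4.3 The Main Result

**Theorem 4.5.** *For every machine and every $\tau_0\in(0,1)$ there is an $m$ with the following property. For every proper cone $K\subseteq H$ with $\dim H>m$, there are a quadratic mapping $G$ and quadratic objective functions $f_n$, $n\in\mathbb N^2$, such that:*

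*(a) Each problem has the unique global solution $\bar x=0$. There RCQ holds, and SOSC holds with a single multiplier in $\operatorname{int}K^\circ$. All subproblems of Algorithm 3.1 have global minimizers.*

*Moreover, every standard run on the $n$-th problem satisfies:*

*(b) $\|\lambda^k\|\le2$ for all $k$, and $(x^k,\lambda^k)$ converges to a KKT point $(0,\bar\lambda_n)$.*

*(c) If the machine halts on $n$, then $(x^k,\lambda^k,\rho_k)$ is eventually constant. Otherwise no iterate is a KKT point, and $\|\lambda^k-\bar\lambda_n\|\ge\alpha\sigma^k$ for some $\alpha,\sigma>0$ and all $k\ge1$.*

*(d) The penalty parameter is increased at least $\nu(n)$ times. If $\tau\ge\tau_0$, it is increased at most $3\nu(n)$ times.*

*Proof.* Apply the construction (5) to the system from Proposition 4.4, with $v^0:=\alpha v(n)$ for a fixed rational $\alpha\in(0,\delta/5]$. Lemma 4.1 gives (a).

Proposition 4.4(a) and (6) give (b), since $\|\lambda^k\|\le1+2\delta$. They also give (c). Indeed, in the halting case $x^{k+1}=0$, $\lambda^k=\bar\lambda_n$, and $V_{k+1}=0$ for large $k$. In the other case, $G(x^{k+1})\ne0$ and $\lambda^{k+1}\in\operatorname{int}K^\circ$ for all $k$, which rules out the KKT conditions.

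For (d), let step $j$ be executed in a marked state. Then $j\ge1$. Suppose that the penalty is not increased in any of the iterations $4j,\dots,4j+3$. By (6) and (S.3), the positive numbers $s_{4j},\dots,s_{4j+3}$ are then strictly decreasing. This contradicts Proposition 4.4(b), so each marked step causes at least one increase.

Conversely, let $\tau\ge\tau_0$, $k\ge1$, and $s_k\le\tau_0s_{k-1}$. Then

$$V_{k+1}=\frac{s_k}{\rho_k}\le\tau\frac{s_{k-1}}{\rho_{k-1}}\le\tau V_k,$$

and the penalty is not increased in iteration $k$. By Proposition 4.4(c), this leaves at most three increases per marked step. □

**Remark 4.6.** The limit $\bar\lambda_n$ differs from the multiplier in (a), and the Hessian of the Lagrangian vanishes at $\bar\lambda_n$. Theorem 4.5 is therefore consistent with the local results in [10, 12, 21].

## 5 Applications

We now specialize the cone and the machine. A *rational family* over a cone $K$ consists of one quadratic mapping $G$ and a computable sequence of quadratic objectives $f_i$, $i\in\mathbb N$, all with rational coefficients, such that every problem has the properties in Theorem 4.5(a).

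### 5.1 Nonlinear Programming

Choose an integer $l$ with $l^2>m$. Let $K$ be the nonnegative orthant of $\mathbb R^{l^2}$ and $e:=(1,\dots,1)/l$. The reflection that exchanges $e$ with the last coordinate vector is rational and maps $\mathbb R^m\times\{0\}$ into $e^\perp$. With this embedding, the data in (5) are rational and computable from $n$. The problems are quadratically constrained quadratic programs, and RCQ is the Mangasarian–Fromovitz condition.

**Theorem 5.1.** *There is a rational family over an orthant such that every standard run on the $i$-th problem converges to a KKT point and behaves as follows.*

*(a) If the $i$-th Turing machine halts on the empty tape, the run reaches its limit in finitely many iterations, and $\{\rho_k\}$ is bounded.*

*(b) Otherwise $\rho_k\to\infty$, and there is no $c$ for which (1) holds at the limit for all large $k$.*

*Moreover, for fixed $\rho_0,\gamma,\tau$, no total computable function of $i$ bounds $\sup_k\rho_k$ on the instances in (a).*

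*Proof.* By Minsky's theorem, some two-counter machine halts on $(2^i,0)$ exactly when the $i$-th Turing machine halts. Route each of its nonhalting instructions through a new marked state, and apply Theorem 4.5 with any $\tau_0$. Statement (a) follows from Theorem 4.5(c).

In the nonhalting case $\nu=\infty$, so $\rho_k\to\infty$. The estimate (1) would then force superlinear convergence, contrary to the lower bound in Theorem 4.5(c).

In the halting case, $\sup_k\rho_k\ge\rho_0\gamma^\nu$, and $\nu+1$ is the running time of the original two-counter machine. A computable bound on the penalty would thus decide the halting problem. □

For a fixed $\tau$ we can say more. Let $E_i$ be the $i$-th recursively enumerable set. The set of indices $i$ for which $E_i$ is finite is $\Sigma^0_2$-complete [19, Ch. IV]. In particular, neither it nor its complement is recursively enumerable.

**Theorem 5.2.** *For every $\tau_0\in(0,1)$ there is a rational family over an orthant such that, for every standard run with $\tau\ge\tau_0$ on the $i$-th problem,*

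$$\{\rho_k\}\text{ is bounded}\iff E_i\text{ is finite}.$$

*Proof.* Take a register machine which, on input $i$, enumerates $E_i$ without repetitions and executes a designated instruction once per element. In its two-counter simulation, place a marked state before the corresponding subroutine. Then $\nu(2^i,0)$ is the cardinality of $E_i$, and Theorem 4.5(d) applies. □

**Remark 5.3.** For these problems, the usual assumptions of the local theory are first-order statements over the reals in the rational data. Examples are SRC, second-order conditions, noncriticality, calmness, and Lipschitzian error bounds. All such statements are decidable [20]. By Theorem 5.1, none of them is equivalent to boundedness of the penalties in standard runs. By Theorem 5.2, for fixed $\tau$, every recursively enumerable list of sufficient conditions of this kind misses infinitely many bounded instances.

The machine used for Theorem 5.1 also yields a result on the relaxation method, whose finite termination is studied in [11, 17].

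**Corollary 5.4.** *There is a fixed, strictly feasible, homogeneous system of rational linear inequalities for which the following is undecidable: given a rational starting point, does repeated projection onto a most violated half-space reach a solution in finitely many steps?*

*Proof.* These projections are $\omega$-steps for every $\omega\ge1$. Apply Proposition 4.4(a). □

### 5.2 Semidefinite and Second-Order Cone Programming

The construction uses only the vertex of $K$ and one interior direction. It therefore also covers the two applications treated in [14].

**Theorem 5.5.** *Theorems 5.1 and 5.2 remain true with the orthant replaced by a single second-order cone, or by a single cone of positive semidefinite matrices, of suitable dimension.*

*Proof.* Both cones are proper, so only rationality has to be checked. For the second-order cone in $\mathbb R^{1+m}$, take $e:=(1,0,\dots,0)$ and embed $\mathbb R^m$ as $\{0\}\times\mathbb R^m$. For the semidefinite cone of order $l^2>m$, take $e:=I/l$ and place the embedding of Section 5.1 on the diagonal. □

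## 6 Final Remarks

Under SOSC and SRC, one multiplier update with a large penalty essentially erases the initial multiplier. With RCQ in place of SRC, the multipliers can carry out an arbitrary computation, and the penalty test reports its outcome. This happens even though the iterates converge to the unique global solution and SOSC holds with a single multiplier.

The undecidability results concern exact subproblem solutions and the initial multiplier $\lambda^0=0$. We make no claim that the simulation survives rounding errors or a perturbation of $\lambda^0$. The examples are nonconvex and have nonunique multipliers, and we have not tried to minimize their dimension. We do not know whether it is decidable that the penalties stay bounded for all initial multipliers simultaneously.

## References

[1] S. Agmon. The relaxation method for linear inequalities. *Canad. J. Math.*, 6:382–392, 1954.

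[2] R. Andreani, G. Haeser, R. W. Prado, and L. D. Secchin. Primal-dual global convergence of an augmented Lagrangian method under the error bound condition. Preprint, Optimization Online, 2025, revised 2026.

[3] M. Anitescu. Degenerate nonlinear programming with a quadratic growth condition. *SIAM J. Optim.*, 10(4):1116–1135, 2000.

[4] E. G. Birgin, D. Fernández, and J. M. Martínez. The boundedness of penalty parameters in an augmented Lagrangian method with constrained subproblems. *Optim. Methods Softw.*, 27(6):1001–1024, 2012.

[5] E. G. Birgin and J. M. Martínez. Complexity and performance of an augmented Lagrangian algorithm. *Optim. Methods Softw.*, 35(5):885–920, 2020.

[6] V. D. Blondel, O. Bournez, P. Koiran, C. H. Papadimitriou, and J. N. Tsitsiklis. Deciding stability and mortality of piecewise affine dynamical systems. *Theoret. Comput. Sci.*, 255:687–696, 2001.

[7] J. F. Bonnans and A. Shapiro. *Perturbation Analysis of Optimization Problems*. Springer, New York, 2000.

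[8] Y. Disser and M. Skutella. The simplex algorithm is NP-mighty. *ACM Trans. Algorithms*, 15(1), Art. 5, 2019.

[9] M. V. Dolgopolik. Convergence analysis of primal-dual augmented Lagrangian methods and duality theory. arXiv:2409.13974, 2024.

[10] D. Fernández and M. V. Solodov. Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition. *SIAM J. Optim.*, 22(2):384–407, 2012.

[11] J.-L. Goffin. The relaxation method for solving systems of linear inequalities. *Math. Oper. Res.*, 5(3):388–414, 1980.

[12] N. T. V. Hang and E. Sarabi. Convergence of augmented Lagrangian methods for composite optimization problems. arXiv:2307.15627, 2023.

[13] A. F. Izmailov and M. V. Solodov. Critical Lagrange multipliers: what we currently know about them, how they spoil our lives, and what we can do about it. *TOP*, 23(1):1–26, 2015.

[14] C. Kanzow and D. Steck. Improved local convergence results for augmented Lagrangian methods in $C^2$-cone reducible constrained optimization. *Math. Program.*, 177:425–438, 2019. Numbering follows the preprint of November 3, 2017.

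[15] P. Koiran, M. Cosnard, and M. Garzon. Computability with low-dimensional dynamical systems. *Theoret. Comput. Sci.*, 132:113–128, 1994.

[16] M. L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, Englewood Cliffs, 1967.

[17] T. S. Motzkin and I. J. Schoenberg. The relaxation method for linear inequalities. *Canad. J. Math.*, 6:393–404, 1954.

[18] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, Princeton, 1970.

[19] R. I. Soare. *Recursively Enumerable Sets and Degrees*. Springer, Berlin, 1987.

[20] A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, Berkeley, second edition, 1951.

[21] S. Wang and C. Ding. Local convergence analysis of augmented Lagrangian method for nonlinear semidefinite programming. arXiv:2110.10594, 2021.
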